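# Model Explanations When Only Neighboring Features Merge: An Axiomatic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Strobel and Zick justify the Banzhaf interaction index (BII) as a model explanation by an axiom on merging features, which they motivate by the choice of a text parser. Their axiom allows any two features to merge, whereas a parser only merges neighbors.

We classify the explanations that remain when merges follow the edges of a graph. The classification covers every finite connected graph and every interaction order, and assumes neither linearity nor symmetry. Apart from an explicit term at the finest resolution, interactions of two or more features must equal BII, with exactly four exceptions: paths, stars, trees at order two, and cycles at even orders. Scores of single features correspond to random two-colorings of the bipartite biconnected components.

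For text of arbitrary length, the solutions of each order correspond to probability measures on $[0,1]$. We also determine when an explanation can be fully independent of the parser. This is possible for text, although BII does not achieve it, and impossible for images.

## 1 Introduction

A model explanation assigns scores to features, and someone must first decide what the features are. A tokenizer cuts a sentence into pieces, and a segmentation algorithm cuts an image into superpixels. Consider two readings of the same phrase in a movie review:

> `| isn't | unwatchable |`
>
> `| is | n't | un | watchable |`

One would like the two explanations to be consistent. Patel, Strobel and Zick [16] use an example of this kind to motivate *Generalized 2-Efficiency*: when two features merge, their scores add. They prove that this axiom, together with Symmetry, Monotonicity and a Limit Condition, characterizes BII.

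The axiom asks for more than the example supports, since it also merges words at opposite ends of a sentence. If only neighbors merge, other methods qualify. For instance, reveal the tokens from left to right and score each by the change it causes in the prediction. The scores of two neighbors then telescope.

The axiom also delivers less than the example suggests. Suppose that the model outputs 1 if `n't`, `un` and `watchable` are all present, and 0 otherwise. BII gives `isn't` the score $1/2$ in the first reading, but gives `is` and `n't` a total of $1/4$ in the second. The discrepancy comes from splitting the *other* word.

We therefore ask: **which explanations satisfy the axioms when only neighboring features can merge, and which of them are independent of the parser?**

### 1.1 Our Contributions

Our main result, Theorem 1, lists all solutions on every finite connected graph. Once at least one merge has taken place, they are as follows; the terms are defined in Section 3.1.

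| Graph | Order 1 | Order 2 | Odd order $\ge3$ | Even order $\ge4$ |
|---|---|---|---|---|
| Path or star | random edge orientation | exchangeable signs | exchangeable signs | exchangeable signs |
| Other tree | random edge orientation | exchangeable signs | BII | BII |
| Cycle | BII | symmetric exchangeable signs | BII | symmetric exchangeable signs |
| Any other graph | random coloring of bipartite lobes | BII | BII | BII |

The complete graph recovers the theorem of [16]. Pixel grids show that its conclusion survives for superpixels under a much weaker merging axiom.

We then consider rules that apply to inputs of every size (Theorem 2). For text, each order has an infinite-dimensional family of solutions. For unrooted trees, BII is forced at every order except two. Finally, Theorem 3 finds all parser-independent solutions of order $k$ on graphs with at least $k+3$ vertices.

### 1.2 Related Work

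**Merging axioms.** Lehrer [11] introduced the merging axiom for the Banzhaf value. Nowak [14] combined it with Young's marginality principle [18], and Casajus [4] gave characterizations without symmetry. Grabisch and Roubens [10] and Patel et al. [16] treat interactions. All of these works allow arbitrary pairs to merge. The linear solutions below are probabilistic interaction indices in the sense of [9], and those in Theorem 2 are mixtures of weighted Banzhaf indices [12], with weights depending on the set being scored.

**Games on graphs.** The Banzhaf value has been studied for Myerson's graph-restricted games [13, 15, 1]. The closest precedent is van den Brink [2], who imposes collusion neutrality only on neighbors in cycle-free graphs and compares the restricted Banzhaf value with hierarchical outcomes. The two sequential values on a path are classical [3]. That literature scores individual players and uses the graph to modify the game. Here the game is unrestricted, and the graph only determines which merges are allowed. We know of no earlier classification in this setting.

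**Structured explanations.** Chen et al. [6] adapt Shapley scores to graphs. Chen and Jordan [5] relate least squares on parse trees to the Banzhaf value. Rymarski et al. [17] merge tokens along a dependency tree before computing weighted Banzhaf interactions. These works propose particular methods, whereas we determine all methods consistent with such merges.

## 2 Preliminaries

We follow the notation of [16] and omit braces around small sets. Let $G=(N,E)$ be a connected graph on $n$ atomic features. A *parsing* $\Pi$ is a partition of $N$ into connected sets, called *blocks*. In the *quotient* $G/\Pi$, two blocks are adjacent if an edge of $G$ joins them. We identify the parsing into singletons with $N$ and call every other parsing *coarse*.

Merging adjacent blocks $i,j$ into one block $[ij]$ gives a parsing $\Pi/ij$. Conversely, any two vertices of a block can be separated by splitting it into two connected sets: delete an edge of a spanning tree.

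A *game* on $\Pi$ is a function $v:2^\Pi\to\mathbb R$ with $v(\emptyset)=0$. In applications, $v(T)$ is the change in prediction when the blocks in $T$ move from their baseline values to their actual values. The *reduced game* $v_{[ij]}$ on $\Pi/ij$ treats $i$ and $j$ as present or absent together. For disjoint $S,T\subseteq\Pi$, put

$$m_S(T,v)=\sum_{L\subseteq S}(-1)^{|S|-|L|}v(T\cup L),\qquad B^v(S)=2^{-|\Pi\setminus S|}\sum_{T\subseteq\Pi\setminus S}m_S(T,v).$$

The index $B$ is BII. We write $d(v)=m_\Pi(\emptyset,v)=B^v(\Pi)$.

The *primitive games* $p^R(T)=\mathbf 1[R\subseteq T]$, for $\emptyset\ne R\subseteq\Pi$, form a basis, and $d(v)$ is the coefficient of $p^\Pi$. The function $m_S(\cdot,p^R)$ is nonnegative, and it vanishes if $S\not\subseteq R$. For $S\neq\emptyset$, every function $y$ on the subsets of $\Pi\setminus S$ equals $m_S(\cdot,v)$ for some game, namely $v(A)=\mathbf 1[S\subseteq A]\,y(A\setminus S)$.

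Encode $T$ by signs, with $x_l=+1$ if $l\in T$ and $x_l=-1$ otherwise. For any family of signs, write $x(U)=\prod_{l\in U}x_l$. Fourier expansion gives

$$m_S(T,v)=\sum_{U\subseteq\Pi\setminus S}2^{-|U|}B^v(S\cup U)\,x(U).\tag{1}$$

Taking $S=\emptyset$ and setting $x_i=x_j$ yields Generalized 2-Efficiency:

$$B^{v_{[ij]}}(W\cup[ij])=B^v(W\cup i)+B^v(W\cup j)\qquad(W\subseteq\Pi\setminus ij).\tag{2}$$

Fix $1\le k<n$. An *explanation of order $k$* assigns a number $I^v(S)$ to every game $v$ on a parsing $\Pi$ and every $k$-set $S\subseteq\Pi$. It is *weighted* if

$$I^v(S)=\sum_{T\subseteq\Pi\setminus S}w_{\Pi,S}(T)\,m_S(T,v)=\sum_{U\subseteq\Pi\setminus S}2^{-|U|}M_{\Pi,S}(U)\,B^v(S\cup U)\tag{3}$$

for real weights summing to one. Here $M_{\Pi,S}(U)=\sum_Tw_{\Pi,S}(T)x(U)$ are the *moments*. The explanation, its weights and its moments determine one another. When the weights are nonnegative, we call $T$ the *random context* of $S$.

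## 3 Axiomatic Characterization of Explanations on Graphs

An explanation is *admissible* if it satisfies the following axioms.

**Zero Game (Z):** If $v=0$, then $I^v(S)=0$.

**Adjacent 2-Efficiency (AE):** For adjacent $i,j\in\Pi$ and every $(k-1)$-set $S\subseteq\Pi\setminus ij$,
$$I^{v_{[ij]}}(S\cup[ij])=I^v(S\cup i)+I^v(S\cup j).$$

**Limit Condition (L):** If $|\Pi|=k$, then $I^v(\Pi)=d(v)$.

**Monotonicity (M):** If $v,v'$ are games on $\Pi$ with $m_S(T,v)\ge m_S(T,v')$ for all $T$, then $I^v(S)\ge I^{v'}(S)$.

All four follow from the axioms of [16]; for (Z), see their Lemma 1. No axiom links different orders, so each order can be treated separately. Axiom (M) implies *marginality*: $I^v(S)$ depends on $v$ only through $m_S(\cdot,v)$. Every weighted explanation satisfies (Z), (L) and marginality. It satisfies (M) exactly when its weights are nonnegative.

### 3.1 The Candidate Explanations

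For each $(G,k)$ we define a family of weighted *formal* explanations with real parameters, and a subfamily of *canonical* explanations given by random contexts.

**Orders $k\ge2$.** Call $(G,k)$ *exceptional* in the following four cases. In each, a $k$-set $S\subseteq\Pi$ gives a sign $\sigma(l)=\sigma_{\Pi,S}(l)$ to every block $l\notin S$.

- *$G$ is a path.* Put $\sigma(l)=(-1)^s$, where $s$ blocks of $S$ lie to the left of $l$.
- *$G$ is a star.* Put $\sigma(l)=-1$ exactly when $l$ contains the center.
- *$G$ is a tree and $k=2$.* Put $\sigma(l)=-1$ exactly when $l$ lies between the two blocks of $S$.
- *$G$ is a cycle and $k$ is even.* Delete an edge joining two blocks and use the path rule. Since $k$ is even, this defines $\sigma$ up to a global sign.

The rules agree where the cases overlap. The formal explanations are those with moments

$$M_{\Pi,S}(U)=c_{|U|}\,\sigma(U),\tag{4}$$

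where $c_0=1$ and $c_1,\dots,c_{n-k}$ are real. On a cycle we require $c_j=0$ for odd $j$.

Such an explanation is canonical if $c_j=\mathbb E[\xi_1\cdots\xi_j]$ for an exchangeable random vector $\xi\in\{\pm1\}^{n-k}$. On a cycle, this means that $\xi$ also has the same law as $-\xi$. The context is obtained by giving each $l\notin S$ its own coordinate and setting $x_l=\sigma(l)\xi_l$.

If $(G,k)$ is not exceptional, BII is by definition the only formal and the only canonical explanation.

**Order $k=1$.** The *lobes* of $G$ are its biconnected components, that is, its bridges and its maximal 2-connected subgraphs. They partition $E$. After the edges of a lobe $K$ are deleted, each remaining component contains exactly one vertex of $K$. Let $\pi_K(u)$ be the vertex of $K$ in the component of $u$.

A parsing *shatters* $K$ if the vertices of $K$ lie in distinct blocks. In that case $\pi_K$ is constant on each block $i$. Let $U_K(i)$ be the set of blocks containing the vertices of $K$ other than $\pi_K(i)$. These sets are nonempty, avoid $i$, and are disjoint for distinct shattered lobes (Proposition A1).

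Let $\mathcal K$ be the set of bipartite lobes, and fix a proper $\pm1$ coloring $\chi_K$ of each. For a set $\mathcal A\subseteq\mathcal K$ of shattered lobes, put
$$U_{\mathcal A}(i)=\bigcup_{K\in\mathcal A}U_K(i),\qquad \chi_{\mathcal A}(i)=\prod_{K\in\mathcal A}\chi_K(\pi_K(i)).$$
The formal explanations are

$$J^v(i)=\sum_{\substack{\mathcal A\subseteq\mathcal K\\ \text{shattered by }\Pi}}c_{\mathcal A}\,2^{-|U_{\mathcal A}(i)|}\,\chi_{\mathcal A}(i)\,B^v\big(i\cup U_{\mathcal A}(i)\big),\qquad c_\emptyset=1.\tag{5}$$

Such an explanation is canonical if $c_{\mathcal A}=\mathbb E\prod_{K\in\mathcal A}\omega_K$ for some random $\omega\in\{\pm1\}^{\mathcal K}$. Given $\omega$, the context of $i$ is uniform subject to
$$x(U_K(i))=\omega_K\,\chi_K(\pi_K(i))\qquad\text{for every shattered }K\in\mathcal K.$$

On a tree the lobes are the edges, and $\omega$ is a random orientation: $K$ points to its endpoint $u$ with $\omega_K\chi_K(u)=1$. A block $l$ belongs to the context of $i$ exactly when the first edge of the quotient path from $l$ to $i$ points toward $i$.

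**Checkerboard terms.** Suppose that $G$ is bipartite, with proper coloring $\chi:N\to\{\pm1\}$. For $g:\mathbb R\to\mathbb R$ with $g(0)=0$, put $C_g^v(S)=\chi(S)\,g(d(v))$ for games on $N$, and $C_g^v(S)=0$ on all coarse parsings.

### 3.2 Characterization Result

We compare an admissible explanation with a formal one, by induction on the number of blocks. Lemmas 1–4 share the following setting:

> $I$ is admissible, $J$ is weighted and satisfies (AE), and $D=I-J$. A parsing is *clean* if $D$ vanishes for all games on it. For a given $r$ with $k<r\le n$, all parsings with $r-1$ blocks are clean.

Note that $D$ satisfies (Z), (AE) and marginality.

A *slide* replaces an element of a vertex set by a neighbor outside the set, as in the token graphs of [7]. In a connected graph, any two $k$-sets are linked by slides, because the transpositions along edges generate the symmetric group.

**Lemma 1.** *Let $|\Pi|=r$. If $G/\Pi$ is not bipartite, then $\Pi$ is clean. If $G/\Pi$ has a proper coloring $\chi$, then $D^v(S)=\chi(S)g(d(v))$ for some $g$ with $g(0)=0$. If $r<n$, then $g$ is linear.*

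*Proof.* By (AE), every slide changes the sign of $D^v(S)$. Let $\chi$ properly color a spanning tree of $G/\Pi$. Slides along this tree also change the sign of $\chi(S)$, so $h(v)=\chi(S)D^v(S)$ is independent of $S$.

If $G/\Pi$ is not bipartite, some edge has endpoints of equal color. Since $1\le k<r$, some $k$-set can slide along that edge, and so $h(v)=-h(v)=0$.

For $R\ne\Pi$, choose a $k$-set $S\not\subseteq R$. By marginality, adding a multiple of $p^R$ to $v$ does not change $D^v(S)$, and hence does not change $h(v)$. Thus $h(v)=g(d(v))$, and (Z) gives $g(0)=0$.

If $r<n$, write $\Pi=\Pi'/ab$ and take $v=s\,p^{\Pi'\setminus a}+t\,p^{\Pi'\setminus b}$. Then $v_{[ab]}=(s+t)p^\Pi$. Fix a $(k-1)$-set $W\subseteq\Pi'\setminus ab$. By marginality and (Z), we have $D^v(W\cup a)=\alpha(t)$ and $D^v(W\cup b)=\beta(s)$, with $\alpha(0)=\beta(0)=0$. Axiom (AE) gives
$$\chi(W\cup[ab])\,g(s+t)=\alpha(t)+\beta(s),$$
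so $g$ is additive. The function $t\mapsto I^{tp^\Pi}(S)=tJ^{p^\Pi}(S)+\chi(S)g(t)$ is then additive, and it is nondecreasing by (M). Hence it is linear, and so is $g$. ∎

In Lemmas 2–4 we assume $r<n$. For $|\Pi|=r$, put $\delta(\Pi,S)=D^{p^\Pi}(S)$. By Lemma 1, $D^v(S)=\delta(\Pi,S)\,d(v)$, and slides change the sign of $\delta$. Thus $\Pi$ is clean as soon as $\delta(\Pi,S)=0$ for one $S$.

The next lemma links different parsings by letting different neighbors absorb an irrelevant block.

**Lemma 2.** *Let $|\Pi'|=r+1$. For $z\in\Pi'$ and a $k$-set $S\subseteq\Pi'\setminus z$, put $\varphi_z(S)=D^{p^{\Pi'\setminus z}}(S)$.*

1. *If $a\in S$ is adjacent to $z$, then $\varphi_z(S)=\delta(\Pi'/za,S)$, where the merged block keeps the name $a$.*
2. *Slides that avoid $z$ change the sign of $\varphi_z$.*
3. *If $k$ is odd and an edge $e$ of $G/\Pi'$ lies on a cycle of odd length $\ell\ge k+2$, then $\Pi'/e$ is clean.*

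*Proof.* Let $v=p^{\Pi'\setminus z}$. By marginality and (Z), $D^v$ vanishes on sets containing $z$. Since $v_{[za]}=p^{\Pi'/za}$, part 1 follows from (AE). For adjacent $i,j\ne z$ we have $d(v_{[ij]})=0$, so $D^{v_{[ij]}}=0$. Part 2 follows from (AE).

For part 3, label the cycle by $\mathbb Z_\ell$. Let $\delta_t$ be the value of $\delta$ on the parsing that merges $t$ and $t+1$, at the set consisting of the merged block and $t+2,\dots,t+k$. Part 1 with $z=t+1$ gives
$$\delta_t=\varphi_z(\{t+2,\dots,t+k\}\cup\{t\}),\qquad \delta_{t+1}=\varphi_z(\{t+2,\dots,t+k\}\cup\{t+k+1\}).$$
Moving $t+k+1$ forward to $t+\ell=t$ takes $\ell-k-1$ slides, an odd number. Hence $\delta_{t+1}=-\delta_t$. Since $\ell$ is odd, every $\delta_t$ is zero. ∎

**Lemma 3.** *Let $k\ge2$. If one parsing with $r$ blocks is clean, then all are. If $(G,k)$ is not exceptional, then all are clean.*

*Proof.* Let $|\Pi'|=r+1$, and let $za$ and $zb$ be edges of $G/\Pi'$. Some $k$-set $S\subseteq\Pi'\setminus z$ contains both $a$ and $b$, so Lemma 2(1) gives $\delta(\Pi'/za,S)=\delta(\Pi'/zb,S)$. Since $G/\Pi'$ is connected, either all the parsings $\Pi'/e$ are clean or none is.

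Every parsing with $r$ blocks consists of the components of a forest $(N,F)$ with $F\subseteq E$ and $|F|=n-r$. By the exchange property of forests, any two such forests are linked by replacing one edge at a time. Two consecutive forests give parsings that each arise by one merge from the parsing defined by their intersection. This proves the first claim.

For the second claim it suffices to find one clean parsing. There are three cases.

*Case 1: $G$ is neither a tree nor a cycle.* Since $3\le r<n$, Proposition A2 gives a non-bipartite quotient with $r$ blocks. Apply Lemma 1.

*Case 2: $G$ is a cycle and $k$ is odd.* If $r$ is odd, apply Lemma 1. If $r$ is even, apply Lemma 2(3) with $\ell=r+1$.

*Case 3: $G$ is a tree other than a path or star, and $k\ge3$.* There is a vertex $z$ with neighbors $a_1,a_2,a_3$ such that $a_1$ has another neighbor $b$. Delete $r\ge4$ edges of $G$, including these four. We obtain a parsing $\Pi'$ with $r+1$ blocks in which the five vertices lie in distinct blocks, which we name after them.

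Choose a set $W$ of $k-3$ further blocks, which is possible since $r\ge k+1$. Put
$$S_1=W\cup\{a_1,a_2,a_3\},\qquad S_2=W\cup\{b,a_2,a_3\},\qquad S_3=W\cup\{b,a_1,a_3\}.$$

- In $\Pi'/za_1$, the two slides $a_1\to b$ and $a_2\to a_1$ take $S_1$ to $S_3$. Both sets contain $a_1$, so $\varphi_z(S_1)=\varphi_z(S_3)$.
- In $\Pi'/za_3$, the two slides $a_3\to a_1$ and $a_2\to a_3$ take $S_2$ to $S_3$. Both sets contain $a_3$, so $\varphi_z(S_2)=\varphi_z(S_3)$.

But Lemma 2(2) gives $\varphi_z(S_2)=-\varphi_z(S_1)$. All three values are therefore zero, and $\Pi'/za_1$ is clean. ∎

For a set $\mathcal A$ of lobes, let $\Pi_{\mathcal A}$ be the parsing into the components left after their edges are deleted.

**Lemma 4.** *Let $k=1$. A parsing $\Pi$ with $r$ blocks is clean unless $\Pi=\Pi_{\mathcal A}$ for some $\mathcal A\subseteq\mathcal K$.*

*Proof.* Call an edge internal if its endpoints lie in the same block. Suppose first that in each lobe either all edges or no edges are internal. Then $\Pi=\Pi_{\mathcal A}$, where $\mathcal A$ consists of the lobes of the second kind. These lobes are shattered, so they embed in $G/\Pi$. If one of them is not bipartite, $\Pi$ is clean by Lemma 1.

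Otherwise, some 2-connected lobe has both an internal and a non-internal edge, and some cycle contains both. This cycle has at least two vertices in a block $A$ and also leaves $A$. It therefore contains a path between distinct $u,u'\in A$ whose interior is nonempty and avoids $A$.

Split $A$ into connected sets $a\ni u$ and $b\ni u'$, obtaining a parsing $\Pi'$. The edge $ab$ lies on a cycle of $G/\Pi'$. If that cycle is odd, Lemma 2(3) applies. If it is even, merging $a$ and $b$ produces an odd cycle in $G/\Pi$, and Lemma 1 applies. ∎

**Theorem 1.** *Let $G$ be connected and $1\le k<n$. If $G$ is not bipartite, the admissible explanations of order $k$ are exactly the canonical ones. If $G$ is bipartite, they are exactly the sums $J+C_g$ in which $J$ is canonical, with weights $w$, and*

$$w_{N,S}(T)+(-1)^{n-k-|T|}\,\chi(S)\,\frac{g(s)-g(t)}{s-t}\ \ge\ 0\qquad\text{for all }S,\ T\text{ and }s\ne t.\tag{6}$$

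*In particular, every admissible explanation agrees with a canonical one on all coarse parsings.*

*Proof.* We first check that these explanations are admissible. Formal explanations satisfy (AE) by Proposition A3, and canonical ones have nonnegative weights. Adding $C_g$ preserves (Z) and (L). It also preserves (AE), since adjacent vertices have opposite colors.

For a game on $N$, put $y_T=m_S(T,v)$. For any weighted $J$, the score of $S$ under $J+C_g$ is
$$\sum_Tw_{N,S}(T)\,y_T+\chi(S)\,g\Big(\sum_T(-1)^{n-k-|T|}y_T\Big).$$
The vector $y$ is arbitrary. This expression is nondecreasing in each coordinate exactly when (6) holds, so (6) is equivalent to (M) on $N$.

Conversely, let $I$ be admissible.

*Step 1: coarse parsings.* We construct a formal $J$ that agrees with $I$ on all coarse parsings. Start with $J=B$, which agrees with $I$ on parsings with $k$ blocks by (L). Suppose that $k<r<n$ and that $J$ agrees with $I$ on parsings with fewer than $r$ blocks.

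Let $k\ge2$. If $(G,k)$ is not exceptional, Lemma 3 gives agreement on $r$ blocks. If $(G,k)$ is an exceptional cycle and $r$ is odd, Lemma 1 does. In the remaining cases $c_{r-k}$ is a free parameter. It has no effect on parsings with fewer than $r$ blocks. On a parsing $\Pi$ with $r$ blocks, it multiplies
$$2^{-(r-k)}\,\sigma(\Pi\setminus S)\,d(v).$$
Choose it so that $\delta(\Pi,S)=0$ for one pair $(\Pi,S)$. By Lemma 3, all parsings with $r$ blocks are then clean.

Let $k=1$, and consider $\mathcal A\subseteq\mathcal K$ with $|\Pi_{\mathcal A}|=r$. By Proposition A1, the only parsing with at most $r$ blocks affected by $c_{\mathcal A}$ is $\Pi_{\mathcal A}$. There it multiplies $\pm2^{-(r-1)}d(v)$. Choose each such $c_{\mathcal A}$ to make $\Pi_{\mathcal A}$ clean. Lemma 4 handles the other parsings with $r$ blocks.

*Step 2: the finest parsing.* Lemma 1 with $r=n$ gives $I=J$ if $G$ is not bipartite, and $I=J+C_g$ if it is. In the latter case (6) holds by (M). If $k\ge2$ and $(G,k)$ is not exceptional, then $J=B$ and we are done.

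In the other bipartite cases, the last parameter, $c_{n-k}$ or $c_{\mathcal K}$, is still free. It multiplies a term that vanishes on coarse parsings and equals $\pm2^{-(n-k)}d(v)$ on $N$. By (AE), this sign changes under slides, so the term is a linear checkerboard term. We may therefore move the function $t\mapsto g(1)t$ from $g$ into $J$ and assume that $g(1)=0$.

Taking $s=1$ and $t=0$ in (6) now shows that $J$ has nonnegative weights on $N$. The same holds in the non-bipartite case, where $J=I$.

*Step 3: the probability law.* Fix $S\subseteq N$ and draw $x$ according to $w_{N,S}$. If $k\ge2$, the signs $\xi_l=\sigma(l)x_l$ satisfy $\mathbb E\,\xi(U)=c_{|U|}$. Moments determine a law on the cube, so $\xi$ is exchangeable. If $k=1$ and $S=\{i\}$, the signs $\omega_K=\chi_K(\pi_K(i))\,x(U_K(i))$ have moments $c_{\mathcal A}$. In both cases $J$ is canonical. ∎

### 3.3 Interpreting the Characterization

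**Corollary 1.** *BII is the only admissible explanation of order 1 if and only if $G$ has no bipartite lobe. For $2\le k<n$, it is the only one if and only if $G$ is not bipartite and is not a cycle with $k$ even and $n\ge k+2$.*

*Proof.* For $J=B$, condition (6) says that $g$ is $2^{-(n-k)}$-Lipschitz. Uniqueness therefore fails on every bipartite graph. On other graphs, it holds exactly when the canonical family has no free parameter. ∎

**Example 1 (tabular data).** If any two features may merge, then $G$ is complete. For $n\ge3$, Corollary 1 forces BII at every order and on every parsing. This recovers the characterization in [16].

**Example 2 (images).** A pixel grid with both sides at least three is 2-connected and is not a cycle. BII is therefore forced, at every order, on every coarse segmentation into connected superpixels. If diagonal pixels also count as neighbors, it is forced on single pixels too.

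**Example 3 (dependency trees).** Score a pair of words by their marginal interaction when exactly the words between them in the tree are present. This is the canonical explanation with $\xi=(-1,\dots,-1)$. It uses four model evaluations per pair. By Theorem 1, it has no analogue for triples on coarse parsings unless the tree is a path or a star.

## 4 Text, Trees and Parser Independence

A practical method should apply to inputs of every size. A *text rule* of order $k$ scores games on the ordered set $\{1,\dots,r\}$, for every $r\ge k$. A *tree rule* scores games on the vertices of every finite unrooted tree, and is invariant under isomorphisms. Applied to quotients, these rules induce an explanation on every path and every tree, respectively. A rule is admissible if all its induced explanations are.

For a probability measure $\mu$ on $[0,1]$, define $I_\mu$ by the following random context. Draw $p\sim\mu$. Then include each $l\notin S$ independently, with probability $p$ if $\sigma(l)=1$ and with probability $1-p$ if $\sigma(l)=-1$. For text we use the path signs, also when $k=1$. The point mass at $1/2$ gives BII.

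We use de Finetti's theorem [8, §VII.4]: an infinite exchangeable sequence of signs is a mixture of i.i.d. sequences, with a unique mixing measure.

**Theorem 2.** *For every $k\ge1$, the admissible text rules are exactly the rules $I_\mu$. The admissible tree rules are exactly the rules $I_\mu$ if $k=2$, and BII alone if $k\ne2$. The measure $\mu$ is unique.*

*Proof.* The listed rules induce canonical explanations, so they are admissible. We prove the converse.

*Text.* Apply Theorem 1 to a long path. For $k\ge2$, the moments on coarse parsings have the form (4). For $k=1$, color the right endpoint of each edge $+1$. Then $x_l=\sigma(l)\omega_K$, where $K$ is the edge leaving $l$ toward the scored block. For a proper subset $\mathcal A$ of the edges, $c_{\mathcal A}$ can be read from the rule on $\Pi_{\mathcal A}$, and so depends only on $|\mathcal A|$. Thus (4) holds in this case too.

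The number $c_j$ is determined by the rule on $k+j$ positions, so it does not depend on the long path chosen. For each $j$, the signs $\sigma(l)x_l$ on $k+j$ positions form an exchangeable vector with moments $c_0,\dots,c_j$. These laws are consistent, and hence define an infinite exchangeable sequence. De Finetti's theorem gives a unique $\mu$ with $I=I_\mu$.

*Trees, $k\ge2$.* Any finite collection of trees occurs among the coarse quotients of one larger tree, which we may take to be neither a path nor a star. For $k\ge3$, Theorem 1 forces BII. For $k=2$, it gives (4) with one sequence $(c_j)$ for all trees, and the argument above applies.

*Trees, $k=1$.* Every tree is a coarse quotient of a larger one. By Theorem 1, the rule therefore determines a random orientation of every tree. These laws are invariant under isomorphism and consistent under edge contraction. We must show that they are uniform. By contraction, it suffices to show that the product of all edge signs of a tree $H$ with at least one edge has mean zero.

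On the three-vertex path, give an edge the sign $+1$ if it points away from the middle. Let $\rho$ be the mean product of the two signs.

Take a leaf edge of $H$, attached at a vertex $u$, and replace it by $m$ edges. If $\rho\le0$, make them all pendant at $u$. If $\rho>0$, arrange them in a path starting at $u$. Let $Y_t=1$ if the $t$-th new edge points away from $u$, and $Y_t=-1$ otherwise. Contracting all but two new edges shows that $\mathbb E[Y_sY_t]=-|\rho|$ for $s\ne t$.

Let $Z$ be the product of the signs of the other edges of $H$. Contracting all new edges except one recovers $H$. Hence every $\mathbb E[ZY_t]$ equals the mean $\gamma$ that we want to compute. By Cauchy–Schwarz,
$$m|\gamma|=\Big|\mathbb E\Big[Z\sum_tY_t\Big]\Big|\le\big(m-m(m-1)|\rho|\big)^{1/2}\le\sqrt m .$$
Letting $m\to\infty$ gives $\gamma=0$. ∎

The extra solutions are not an artifact of dropping Symmetry or of using weak Monotonicity. If $\mu$ is uniform, the text rule $I_\mu$ is invariant under reversal, the only nontrivial symmetry of a path. Its weights are positive, so it also satisfies the strict Monotonicity of [16].

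We now return to the example in the introduction, where splitting one word changed the score of another. The missing requirement is the following.

**Parser Independence (P):** If $i,j\notin S$ are adjacent, then $I^{v_{[ij]}}(S)=I^v(S)$.

Applying (AE) and (P) one merge at a time gives the desired consistency. For any refinement of a parsing, the score of blocks $A_1,\dots,A_k$ is the sum of the scores of all tuples of sub-blocks $a_1\subseteq A_1,\dots,a_k\subseteq A_k$.

On a path or cycle, put $T_\pm=\{l\notin S:\sigma(l)=\pm1\}$. These two sets consist of alternate gaps between the blocks of $S$.

**Theorem 3.** *Let $n\ge k+3$. An admissible explanation of order $k$ satisfying (P) exists if and only if $G$ is a path, or $G$ is a cycle and $k$ is even. On a path, these explanations are exactly*
$$I^v(S)=\lambda\,m_S(T_+,v)+(1-\lambda)\,m_S(T_-,v),\qquad\lambda\in[0,1].$$
*On a cycle, the only one is given by $\lambda=1/2$.*

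*Proof.* The displayed explanations are canonical. Adjacent blocks outside $S$ have equal signs, and merging them does not change the atomic features covered by $T_\pm$. Hence (P) holds.

Conversely, let $I$ be admissible and satisfy (P). Consider any parsing on which $I$ has a random context. For adjacent $i,j\notin S$, the game $v(A)=\mathbf 1[S\subseteq A,\ |A\cap ij|=1]$ has $v_{[ij]}=0$. Thus
$$\Pr[x_i\ne x_j]=I^v(S)=0.\tag{7}$$

BII violates (7) on every parsing with $k+2$ blocks, and these parsings are coarse. This excludes all non-exceptional cases with $k\ge2$.

For $k=1$, it excludes all graphs containing a cycle. Indeed, Proposition A2 gives a parsing whose quotient is a triangle. A bipartite lobe shattered by this parsing would have at most three vertices, so it would be a bridge, and it would remain a bridge in the quotient. There is no such lobe, so $I=B$ on this parsing.

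In the remaining cases, the proof of Theorem 1 gives $I=J$ or $I=J+C_g$, with $J$ canonical and $g(1)=0$. Choose $S\subseteq N$ avoiding an edge $ij$. By (P), the score $I^v(S)=J^{v_{[ij]}}(S)$ is linear in $v$. Hence $g$ is linear, so $g=0$ and $I$ is canonical.

Let $k=1$, so that $G$ is a tree. Apply (7) to a path $s,z,j$ in $G$, with $S=\{s\}$. It says that, almost surely, exactly one of the edges $sz$ and $zj$ points into $z$. This holds for every pair of edges at $z$, so all degrees are at most two. Thus $G$ is a path and all its edges point the same way, which gives the formula.

Let $k\ge2$. Then (7) reads $c_2\,\sigma(i)\sigma(j)=1$, so $c_2=\pm1$. Three signs cannot be pairwise opposite, and $n-k\ge3$, so $c_2=1$. Thus all coordinates of $\xi$ agree, and adjacent vertices outside $S$ must always have equal signs.

This fails on a star, when $S$ omits the center and a leaf. It also fails for $k=2$ on a tree with a vertex of degree at least three, when $S$ consists of two of its neighbors. Only paths and cycles remain, with $\lambda=\Pr[\xi_1=1]$. On a cycle, $c_1=0$ forces $\lambda=1/2$. ∎

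**Example 4.** For $k=2$ and $\lambda=0$, the interaction of tokens $i<j$ is
$$v([i,j])-v([i+1,j])-v([i,j-1])+v([i+1,j-1]),$$
where $[a,b]$ denotes a span of tokens. This expression is known as the dividend of an interval in a line-graph game [15, 3]. The full matrix of pairwise interactions needs only $O(n^2)$ model evaluations, all on contiguous spans. Word-level interactions are exact sums of token-level ones.

## 5 Discussion and Future Work

The strength of the merging argument for BII depends on the structure of the input. For images, neighboring merges already force BII, and no admissible explanation is independent of the segmentation. For text, BII is one member of a large family, and the parser-independent members are those with $\mu$ supported on $\{0,1\}$. These give weight zero to most contexts. Thus, for $n\ge k+3$, an admissible explanation cannot be both parser independent and strictly monotone, on any graph.

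Our results assume that every real-valued game and every connected block is allowed. Fixed tokenizer vocabularies and restricted model classes may admit further solutions. Whether the parser-independent scores are more useful to people than BII is an empirical question that we leave open.

## A Technical Results

**Proposition A1.** *For a block $i$, the sets $U_K(i)$ of distinct shattered lobes are disjoint. A parsing shatters all lobes in $\mathcal A$ if and only if it refines $\Pi_{\mathcal A}$. On $\Pi_{\mathcal A}$ itself, $i\cup U_{\mathcal A}(i)=\Pi_{\mathcal A}$.*

*Proof.* For a vertex $u$ of $K$, put $Q_u=\pi_K^{-1}(u)$. Every edge leaving $Q_u$ is an edge of $K$ at $u$. Since blocks are connected, the following are equivalent: $K$ is shattered; no block contains an edge of $K$; each block lies in some $Q_u$. This gives the second claim.

Let $K$ be shattered and let $l\ne i$ be a block. Take a path in $G$ that starts in $i$ and stops at its first vertex in $l$. We claim that $l\in U_K(i)$ exactly when the last edge of this path belongs to $K$.

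If $l\in U_K(i)$, then $l$ contains a vertex $u\neq\pi_K(i)$ of $K$, and $l\subseteq Q_u$. The path starts outside $Q_u$, so it enters $Q_u$ along an edge of $K$ at $u$, and stops there. Conversely, suppose that the last edge is $u'u\in K$. The path visits $u'\notin Q_u$ before it visits $u$, so it cannot have started in $Q_u$. Hence $u\ne\pi_K(i)$ and $l\in U_K(i)$.

Each edge belongs to one lobe, which gives disjointness. In $\Pi_{\mathcal A}$, every edge between blocks belongs to a lobe in $\mathcal A$, which gives the last claim. ∎

**Proposition A2.** *If $G$ contains a cycle, then some quotient is a triangle. If in addition $G$ is not a cycle, then for every $3\le r<n$ some quotient with $r$ blocks is not bipartite.*

*Proof.* Take a shortest cycle $C$, of length $\ell$, and extend it to a connected spanning subgraph whose only cycle is $C$. From this subgraph, delete $a\ge3$ edges of $C$ and $b$ of the other $n-\ell$ edges. The $a+b$ remaining components form a parsing whose quotient contains a cycle of length $a$. Taking $a=3$ and $b=0$ proves the first claim.

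If $G$ is not a cycle, then $\ell<n$, because $C$ has no chord. Let $a$ be the largest odd integer not exceeding $\min(\ell,r)$, and put $b=r-a$. If $r\le\ell$, then $b\le1\le n-\ell$. Otherwise, $b\le r-\ell+1\le n-\ell$. The construction therefore applies. ∎

**Proposition A3.** *Every formal explanation satisfies (AE).*

*Proof.* For BII this is (2). In the other cases, let $i,j$ be adjacent blocks.

*Case 1: $k\ge2$.* For $|S|=k-1$ and $l\notin S\cup ij$, the signs satisfy
$$\sigma_{\Pi,S\cup i}(l)=\sigma_{\Pi,S\cup j}(l)=\sigma_{\Pi/ij,\,S\cup[ij]}(l),\qquad \sigma_{\Pi,S\cup i}(j)=-\sigma_{\Pi,S\cup j}(i).$$
On a path, this follows by counting blocks to the left. On a star, exactly one of $i,j$ contains the center. On a tree with $S=\{s\}$, the path from $s$ to one of $i,j$ extends the path to the other by one edge. On a cycle, use the path rule with the same deleted edge for all three sign functions, choosing an edge that does not join $i$ to $j$.

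Now expand $J^v(S\cup i)+J^v(S\cup j)$ using (3) and (4), and fix $U\subseteq\Pi\setminus(S\cup ij)$. The terms indexed by $U\cup j$ in the first score and by $U\cup i$ in the second are opposite multiples of $B^v(S\cup U\cup ij)$, so they cancel. By (2), the two terms indexed by $U$ sum to the corresponding term of $J^{v_{[ij]}}(S\cup[ij])$.

*Case 2: $k=1$.* We check each summand of (5). If $\Pi$ does not shatter all of $\mathcal A$, then neither does $\Pi/ij$, and all three terms vanish. Otherwise, choose an edge $e$ joining $i$ and $j$.

For every $K\in\mathcal A$ not containing $e$, we have $\pi_K(i)=\pi_K(j)$. Such a lobe is still shattered by $\Pi/ij$, and $U_K(i)=U_K(j)=U_K([ij])$. If no lobe in $\mathcal A$ contains $e$, the required identity is therefore (2).

If $e$ belongs to $K\in\mathcal A$, then $\pi_K(i)$ and $\pi_K(j)$ are its endpoints, which have opposite colors. Both $i\cup U_K(i)$ and $j\cup U_K(j)$ consist of all blocks meeting $K$. Hence $i\cup U_{\mathcal A}(i)=j\cup U_{\mathcal A}(j)$ and $\chi_{\mathcal A}(i)=-\chi_{\mathcal A}(j)$, so the terms for $i$ and $j$ cancel. The merged term is also zero, because $\Pi/ij$ does not shatter $K$. ∎
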